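\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }
\DeclareMathOperator{\diag}{diag}

\title{Second-order Convergence of Bregman Methods with Rough Kernels:\\ A Sharp Growth Exponent $6/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order guarantees for Bregman methods rest on a linearization of the algorithm at a saddle point, and for this reason assume a twice differentiable kernel. Huber-type and $\ell_p$ kernels do not have this property. We show that it can be dropped. The Bregman gradient and proximal point methods, as well as their alternating versions, converge almost surely to a second-order stationary point when the kernel has only a locally Lipschitz gradient (with a mild coupling condition if there are several blocks). At a nondegenerate saddle $x^\star$ of an objective with locally Lipschitz Hessian, much less is needed: it suffices that the Bregman divergence be $o(\|x-x^\star\|^{6/5})$. Both conditions are sharp. If the Lipschitz condition is weakened to a H\"older condition of any exponent below one, or if $o(\cdot)$ is weakened to $O(\cdot)$, then a strict saddle can attract an open set of initial points.
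\end{abstract}

\section{Introduction}
This paper concerns the problem
\[
\operatorname*{minimize}_{x\in\R^n}\ f(x),\qquad f\in\C^2,
\]
and the methods that solve it by measuring each step with the Bregman divergence
\[
D_h(x,y)=h(x)-h(y)-\ip{\nabla h(y)}{x-y}
\]
of a strongly convex \emph{kernel} $h$. Li, Zhu, Tang and Wakin \cite{LZTW} analyzed four of them: Bregman gradient descent (B-GD), Bregman proximal point minimization (B-PPM), and the two-block alternating versions B-PALM and B-PAM. Their main theorem states that all four converge almost surely to a second-order stationary point, provided that $f$ is a coercive Kurdyka--\L ojasiewicz (KL) function that is smooth relative to a kernel $h\in\C^2$. We ask how much regularity of $h$ this conclusion needs.

\subsection{The Twice Differentiability Condition}
The first-order theory does not use $\nabla^2h$: convergence to a critical point is known when $\nabla h$ is locally Lipschitz \cite{BSTV,AHGP}. The condition $h\in\C^2$ enters only when strict saddles are excluded. Following Lee et al.\ \cite{Lee}, one differentiates the iteration map at the saddle, finds an eigenvalue of modulus larger than one, and applies the center-stable manifold theorem.

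This argument has been extended to many blocks \cite{SSS}, inertia \cite{God}, singular Jacobians and line search \cite{CJR,MB1}, varying step sizes \cite{MB2}, stochastic mirror descent \cite{QMMZ}, and Bregman ADMM \cite{LZL}. Each extension still requires an unstable linearization. For instance, \cite{LZL} assumes $\C^2$ kernels, and \cite{QMMZ} assumes that $\nabla f\circ\nabla h^*$ is $\C^1$ near the saddle with an unstable Jacobian, where $h^*$ is the convex conjugate.

Common kernels violate this requirement. With a Huber term in $h$, the iteration map can fail to be differentiable at the saddle. With a term $\|x\|_p^p$, $1<p<2$, and a saddle at the origin, the B-GD map is differentiable in the variable $\nabla h(x)$, but its Jacobian is the identity. There is also reason for caution: when the \emph{objective} is only $\C^1$, gradient descent can converge from a set of positive measure to a point with a direction of quadratic decrease \cite{DD}.

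\subsection{The Lipschitz and Growth Conditions}
The following computation shows why the kernel behaves differently from the objective. Let $f(x)=\frac12\ip{Ax}{x}$ with $A$ invertible and $Lh-f$ convex. Take two B-GD orbits with step size $\eta<1/L$, and put $\delta=x-y$ and $u=\nabla h(x)-\nabla h(y)$. One step gives $u^+=u-\eta A\delta$, so
\begin{equation}\label{eq:idea}
\ip{A^{-1}u^+}{u^+}-\ip{A^{-1}u}{u}=-2\eta\ip u\delta+\eta^2\ip{A\delta}\delta\le-\eta\ip u\delta\le0 .
\end{equation}
Two orbits with $\ip{A^{-1}u}u<0$ therefore cannot both converge to the saddle. No derivative of $\nabla h$ was used. Applying an indefinite quadratic form to differences of orbits is an idea from the theory of feedback systems; see Smith \cite{Smith} and Forni and Sepulchre \cite{FS}.

For nonquadratic $f$, inequality \eqref{eq:idea} acquires an error of size $o(1)\|u\|\|\delta\|$. This error is negligible if $\nabla h$ is Lipschitz. For rougher kernels it can far exceed $\ip u\delta$, and it must be controlled along the entire orbit. We do this under the growth condition $D_h(x,x^\star)=o(\|x-x^\star\|^{6/5})$, which constrains $h$ only at the saddle.

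\subsection{Extension to Alternating Minimizations}
Split $x=(x_1,\dots,x_b)$ into $b\ge1$ blocks. Write $(v,x_{-i})$ for $x$ with block $i$ replaced by $v$, and set
\[
D^i_h(v,x)=h(v,x_{-i})-h(x)-\ip{\nabla_ih(x)}{v-x_i}.
\]

\begin{definition}[Lipschitz Kernel]
A function $h\in\C^1$ is a \emph{Lipschitz kernel} if, for each $i$,
\[
\nabla_ih(x)=a_i(x)+w_i(x)\,q_i(x_i),
\]
where $a_i$ is a $\C^1$ vector field, $w_i$ is a $\C^1$ scalar function, and $q_i$ is locally Lipschitz.
\end{definition}

For $b=1$ this says exactly that $\nabla h$ is locally Lipschitz. For any $b$ it includes all $\C^2$ kernels, and all sums and products of block functions with locally Lipschitz gradients.

\begin{definition}[Separable Kernel and Growth Condition]
A kernel is \emph{separable} if $h=\sum_ih_i(x_i)$ with $h_i\in\C^1$, or $h=\prod_ih_i(x_i)$ with positive $h_i\in\C^1$. It satisfies the \emph{growth condition} at $x^\star$ if
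\begin{equation}\label{eq:growth}
\textstyle\sum_{i}D_h^i(x_i,x^\star)=o\big(\|x-x^\star\|^{6/5}\big)\quad\text{as }x\to x^\star .
\end{equation}
\end{definition}

Every $\C^1$ kernel is separable when $b=1$. Condition \eqref{eq:growth} holds everywhere if $\nabla h$ is locally H\"older with exponent greater than $1/5$.

\subsection{Main Results}
We treat all the methods at once.

\begin{algo}[Cyclic Bregman Method]\label{alg}
Fix $\tau_1,\dots,\tau_b\in\{0,1\}$, a step size $\eta\in(0,1/L)$, and an initial point $x^0$. To obtain $x^{k+1}=g(x^k)$, start from $x=x^k$ and, for $i=1,\dots,b$ in turn, replace $x_i$ by the minimizer over $v$ of
\[
\ip{\nabla_if(x)}{v-x_i}+\tfrac1\eta D_h^i(v,x)\quad\text{if }\tau_i=0,
\qquad
f(v,x_{-i})+\tfrac1\eta D_h^i(v,x)\quad\text{if }\tau_i=1 .
\]
\end{algo}

The case $b=1$ gives B-GD and B-PPM. The case $b=2$ with $\tau_1=\tau_2$ gives B-PALM and B-PAM. The constant $L$ is the one in Assumption~\ref{as:h}.

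\begin{assump}\label{as:f}
$f$ is a coercive KL function.
\end{assump}

\begin{assump}\label{as:h}
$f\in\C^2$ and $h\in\C^1$. There are $\sigma,L>0$ such that, in each block with the others fixed, $h$ is $\sigma$-strongly convex and $Lh\pm f$ are convex.
\end{assump}

A critical point is \emph{second-order stationary} if $\nabla^2f\succeq0$ there, and is a \emph{strict saddle} otherwise. It is \emph{nondegenerate} if $\nabla^2f$ is invertible there. ``Almost surely'' refers to any initial distribution with a density.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} under Assumption~\ref{as:h}.
\begin{enumerate}
\item[(a)] Let $h$ be a Lipschitz kernel. Then the initial points whose orbits converge to a strict saddle form a Lebesgue null set. If Assumption~\ref{as:f} also holds, the iterates converge almost surely to a second-order stationary point.
\item[(b)] Let $h$ be separable and let $\nabla^2f$ be locally Lipschitz. Then the initial points whose orbits converge to a nondegenerate strict saddle satisfying \eqref{eq:growth} form a null set. If moreover $f$ is coercive, all its critical points are nondegenerate, and \eqref{eq:growth} holds at each strict saddle, the iterates converge almost surely to a strict local minimizer.
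\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
There are coercive semialgebraic functions $f_1,f_2\in\C^3(\R^3)$ and a constant $L$ with the following properties. Both functions are polynomial near the origin and have a strict saddle there, and the saddle of $f_2$ is nondegenerate. Let $\eta\in(0,1/L)$.
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1)$ there is a kernel with locally $\alpha$-H\"older gradient and with $D_h(x,0)=O(\|x\|^2)$ for which B-GD on $f_1$ converges to the origin from a nonempty open set.
\item[(b)] There is a kernel that is $\C^2$ away from the origin, with $D_h(x,0)=O(\|x\|^{6/5})$, for which B-GD on $f_2$ converges to the origin from a nonempty open set.
\end{enumerate}
In both cases Assumption~\ref{as:h} holds with $b=1$ and this $L$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Kernel & Nondegenerate strict saddles & All strict saddles\\
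\midrule
$\C^2$ & avoided \cite{LZTW} & avoided \cite{LZTW}\\
Lipschitz gradient & avoided (Thm.~\ref{thm:main}a) & avoided (Thm.~\ref{thm:main}a)\\
$\alpha$-H\"older gradient, $\frac15<\alpha<1$ & avoided (Thm.~\ref{thm:main}b) & can fail (Thm.~\ref{thm:sharp}a)\\
Growth $o(\|x-x^\star\|^{6/5})$ & avoided (Thm.~\ref{thm:main}b) & can fail (Thm.~\ref{thm:sharp}a)\\
Growth $O(\|x-x^\star\|^{6/5})$ & can fail (Thm.~\ref{thm:sharp}b) & can fail\\
\bottomrule
\end{tabular}
\caption{Almost sure saddle avoidance of B-GD on $\C^3$ objectives under Assumption~\ref{as:h}.}
\end{table}

We add three remarks.

First, Theorem~\ref{thm:main}(a) contains the main theorem of \cite{LZTW}, with the same step sizes and the same class of objectives. For B-GD and B-PPM it asks no more regularity of the kernel than the first-order theory of \cite{BSTV}.

Second, Theorem~\ref{thm:sharp} shows that some condition on the kernel is necessary: the conclusion of \cite{LZTW} can fail when $\nabla^2h$ is missing at a single point. It also shows that nondegeneracy cannot simply be deleted from Theorem~\ref{thm:main}(b).

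Finally, the sharpness of $6/5$ refers to growth at the saddle. We do not claim that $1/5$ is the optimal uniform H\"older exponent, or that our conditions on the coupling of blocks are necessary.

\section{Stylized Applications}
\subsection{Polynomial Objectives with Huber-type Kernels}
Let $f$ be a polynomial of degree at most $d$, where $d\ge2$. Let $k_d(v)=\frac1d\|v\|^d+\frac12\|v\|^2+1$ be the kernel used in \cite{LZTW}. For nonnegative convex functions $\phi_i\in\C^1$, put
\begin{equation}\label{eq:kernel}
h(x)=\textstyle\prod_{i=1}^b\big(k_d(x_i)+\phi_i(x_i)\big).
\end{equation}
Assumption~\ref{as:h} holds by the estimate in \cite{LZTW}: we have $\nabla^2k_d(v)\succeq(1+\|v\|^{d-2})I$ and $\|\nabla^2_{ii}f(x)\|\le C(1+\|x_i\|^{d-2})\prod_{j\ne i}k_d(x_j)$, while the $\phi_i$ only add convexity. Since polynomials are KL functions, Theorem~\ref{thm:main}(a) gives the following.

\begin{corollary}
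If $f$ is a coercive polynomial and each $\nabla\phi_i$ is locally Lipschitz, then Algorithm~\ref{alg} with the kernel \eqref{eq:kernel} converges almost surely to a second-order stationary point.
\end{corollary}

The $\phi_i$ may be Huber functions, squared hinge functions, or squared distances to convex sets. Non-isolated saddles are allowed, so the corollary applies to the factored low-rank problems of \cite{LZTW}.

\subsection{Polynomial Objectives with $\ell_p$ Kernels}
The Hessian of $\|x\|_p^p$ blows up wherever a coordinate vanishes, so the difficult saddles are the sparse ones.

\begin{corollary}\label{cor:lp}
Let $f$ be a coercive polynomial whose critical points are nondegenerate, and take $\phi_i=\frac1p\|\cdot\|_p^p$ in \eqref{eq:kernel}. If $6/5<p<2$, Algorithm~\ref{alg} converges almost surely to a strict local minimizer. The same holds for $1<p\le6/5$ if, at each nonzero strict saddle, the principal submatrix of $\nabla^2f$ indexed by the support of the saddle is invertible.
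\end{corollary}

The proof is in Appendix~\ref{app:lp}.

\section{Convergence Analysis}\label{sec:conv}
Replacing $(f,h,\eta)$ by $(\eta f/\sigma,h/\sigma,1)$ does not change the iterates. In this section we therefore assume
\[
\eta=\sigma=1,\qquad L<1 .
\]
``Case (a)'' and ``case (b)'' refer to the hypotheses in the first sentence of the corresponding part of Theorem~\ref{thm:main}. In case (b) we write $\nabla_ih(x)=w_i(x)\nabla h_i(x_i)$. Here $w_i>0$ is $\C^1$ and independent of $x_i$, and $h_i$ is strongly convex. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Main Ingredient for First-order Convergence Analysis}
Each subproblem in Algorithm~\ref{alg} is strongly convex, so $g$ is well defined. For $x^+=g(x)$, put $x^{[i]}=(x_1^+,\dots,x_i^+,x_{i+1},\dots,x_b)$. The step is characterized by
\begin{equation}\label{eq:opt}
\nabla_ih(x^{[i]})-\nabla_ih(x^{[i-1]})+\nabla_if(x^{[i-1+\tau_i]})=0,\qquad i=1,\dots,b.
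\end{equation}
In particular, critical points are fixed points.

Compare the minimizer of the $i$th subproblem with $v=x_i$, using convexity of $Lh-f$ if $\tau_i=0$. This gives $f(x^{[i-1]})-f(x^{[i]})\ge(1-L)D_h^i(x_i^+,x^{[i-1]})$. Hence, as in \cite{BSTV,LZTW},
\begin{equation}\label{eq:dec}
f(x^k)-f(x^{k+1})\ge\tfrac{1-L}{2}\|\Delta^k\|^2,\qquad \Delta^k:=x^{k+1}-x^k .
\end{equation}

\begin{theorem}[{\cite[Theorem 6.2]{BSTV}}]\label{thm:KL}
Let $f\in\C^1$ be a KL function. Suppose that a bounded sequence satisfies $f(x^k)-f(x^{k+1})\ge c\|\Delta^k\|^2$ and $\|\nabla f(x^{k+1})\|\le C\|\Delta^k\|$ for all $k$. Then it converges to a critical point of $f$.
\end{theorem}

\subsection{Main Ingredient for Second-order Convergence Analysis}
Fix a strict saddle, translate it to $0$, and assume $f(0)=0$. Let $A=\nabla^2f(0)$. Let $N$ be the block lower triangular matrix with $N_{ij}=A_{ij}$ for $j<i$ and $N_{ii}=\tau_iA_{ii}$. Define
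\[
H(x)=\textstyle\sum_iD_h^i(x_i,0),\qquad P=\nabla H,\qquad \Psi(x)=P(x)+Nx .
\]
The function $H$ is $1$-strongly convex, $P(0)=0$, and $P_i$ depends only on $x_i$. The term $Nx$ compensates for the sequential order of the updates. For two points $x,y$ we write
\[
\delta=x-y,\qquad u=P(x)-P(y),\qquad s=\Psi(x)-\Psi(y)=u+N\delta,
\]
and we add a superscript $k$ when $x^k,y^k$ are two orbits.

\begin{lemma}\label{lem:local}
In cases (a) and (b) there is an open ball $U$ centered at $0$ such that, for $x,y\in U$,
\begin{gather}
\|\delta\|^2\le\ip u\delta,\qquad \|\delta\|\le\|u\|,\qquad c\|u\|\le\|s\|\le C\|u\|,\label{eq:norms}\\
2\ip s\delta-\ip{A\delta}\delta\ge\ip u\delta .\label{eq:pass}
\end{gather}
Any two orbits in $U$ satisfy $\|s^{k+1}\|\le C\|s^k\|$ and
\begin{equation}\label{eq:dyn}
s^{k+1}=s^k-A\delta^k+e^k,\qquad \|e^k\|\le\varepsilon_k\big(\|\delta^k\|+\|\delta^{k+1}\|\big).
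\end{equation}
In case (a), $\varepsilon_k$ is a constant that tends to $0$ with the radius of $U$. In case (b),
\[
\varepsilon_k=C\big(\|x^k\|+\|x^{k+1}\|+\|y^k\|+\|y^{k+1}\|\big).
\]
The constants $c,C$ remain valid when $U$ is shrunk.
\end{lemma}

\begin{proof}
\step{(1) Showing \eqref{eq:norms} and \eqref{eq:pass}.}
Strong convexity gives $\ip{u_i}{\delta_i}\ge\|\delta_i\|^2$. Convexity of $Lh\pm f$ in block $i$, with the other blocks equal to zero, gives
\[
|\ip{\nabla_if(x_i,0)-\nabla_if(y_i,0)}{\delta_i}|\le L\ip{u_i}{\delta_i}.
\]
Fix $L'\in(L,1)$. Since $\nabla^2f$ is continuous, we get $|\ip{A_{ii}\delta_i}{\delta_i}|\le L'\ip{u_i}{\delta_i}$ on a small ball. Therefore
\[
\ip{s_i}{\delta_i}\ge(1-L')\|\delta_i\|^2-\|A\|\,\|\delta_i\|\textstyle\sum_{j<i}\|\delta_j\| .
\]
Induction on $i$ yields $\|\delta\|\le C\|s\|$, and \eqref{eq:norms} follows. Inequality \eqref{eq:pass} follows from
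\[
2\ip{N\delta}\delta-\ip{A\delta}\delta=\textstyle\sum_i(2\tau_i-1)\ip{A_{ii}\delta_i}{\delta_i}\ge-\ip u\delta .
\]

\step{(2) Showing \eqref{eq:dyn} in case (a).}
Call a map \emph{strictly differentiable} at $0$ if it differs from a linear map by a map whose Lipschitz constant on the ball of radius $r$ tends to $0$ with $r$. The map $r_i(x)=\nabla_ih(x)-w_i(0)q_i(x_i)$ has this property, because
\[
r_i(x)-r_i(y)=a_i(x)-a_i(y)+(w_i(x)-w_i(y))q_i(x_i)+(w_i(y)-w_i(0))(q_i(x_i)-q_i(y_i)).
\]
Hence $R_i(x)=r_i(x)-r_i(x_i,0)$ is strictly differentiable at $0$, with a derivative that does not involve block $i$. Since $\nabla_ih(x)=\nabla_ih(0)+P_i(x_i)+R_i(x)$, equation \eqref{eq:opt} becomes
\[
P_i(x_i)-P_i(x_i^+)=\nabla_if(x^{[i-1+\tau_i]})+R_i(x^{[i]})-R_i(x^{[i-1]}).
\]
Regard the right side as a function of the independent variables $(x,x^+)$. The points $x^{[i]}$ and $x^{[i-1]}$ differ only in block $i$, so the derivatives of the last two terms cancel at $(0,0)$. The strict derivative of the right side is therefore $(Ax+N(x^+-x))_i$. Subtracting the equations of two orbits gives \eqref{eq:dyn}.

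\step{(3) Showing \eqref{eq:dyn} in case (b).}
Now \eqref{eq:opt} reads
\[
P_i(x_i)-P_i(x_i^+)=\frac{w_i(0)}{w_i(x^{[i]})}\,\nabla_if(x^{[i-1+\tau_i]}).
\]
The right side is $\C^1$ in $(x,x^+)$, with the same derivative at $(0,0)$ as in step (2). Its derivative at $(x,x^+)$ differs from that one by $O(\|x\|+\|x^+\|)$, because $\nabla f(0)=0$ and both $w_i$ and $\nabla^2f$ are locally Lipschitz. This gives \eqref{eq:dyn}.

In both cases \eqref{eq:norms} and \eqref{eq:dyn} give $\|s^{k+1}\|\le C\|s^k\|+C\varepsilon_k\|s^{k+1}\|$. The last term can be absorbed when $U$ is small.
\end{proof}

Let $A^\dagger$ be the pseudoinverse of $A$, and let $\Pi$ be the orthogonal projection onto $\ker A$. For $K>0$ define
\[
Q(s)=\ip{A^\dagger s}s+K\|\Pi s\|^2 .
\]
Then $Q(s-A\delta)-Q(s)=-2\ip s\delta+\ip{A\delta}\delta+2\ip{\Pi s}\delta$. Lemma~\ref{lem:local} thus yields the following form of \eqref{eq:idea} for two orbits in $U$:
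\begin{equation}\label{eq:key}
Q(s^{k+1})-Q(s^k)\le-\ip{u^k}{\delta^k}+2\|\Pi s^k\|\|\delta^k\|+C_K\varepsilon_k\|s^k\|\big(\|\delta^k\|+\|\delta^{k+1}\|\big).
\end{equation}
Let $-2\nu<0$ be the smallest eigenvalue of $A^\dagger$. The next lemma takes the place of the stable manifold theorem. Its second half adapts the use of Lipschitz inverses in \cite{DD}.

\begin{lemma}\label{lem:null}
Let $W\subset U$, and suppose that $Q(s)\ge-\nu\|s\|^2$ for all pairs $x,y\in W$. Then $\bigcup_{k\ge0}g^{-k}(W)$ is a null set.
\end{lemma}

\begin{proof}
Put $\Lambda(x)=x$ in case (a) and $\Lambda(x)=(\nabla h_i(x_i))_{i\le b}$ in case (b). Call a set $E$ \emph{thin} if $\Lambda(E)$ is covered by countably many Lipschitz images of subsets of $\R^{n-1}$. Since $\Lambda^{-1}$ is Lipschitz, thin sets are null.

\step{(1) Showing $W$ is thin.}
Let $v$ be a unit eigenvector of $A^\dagger$ for the eigenvalue $-2\nu$, and let $s_\perp$ be the projection of $s$ onto $v^\perp$. Then $Q(s)\le-2\nu\ip vs^2+C\|s_\perp\|^2$, so the hypothesis gives $\|s\|\le C\|s_\perp\|$. By \eqref{eq:norms}, $\|\Lambda(x)-\Lambda(y)\|\le C\|s_\perp\|$ on $W$. Thus $\Lambda(x)$ is a Lipschitz function of the projection of $\Psi(x)$ onto $v^\perp$.

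\step{(2) Showing preimages of thin sets are thin.}
It suffices to consider one block update $x\mapsto x'$. By \eqref{eq:opt}, $x_{-i}=x'_{-i}$ and
\[
\nabla_ih(x)-(1-\tau_i)\nabla_if(x)=\nabla_ih(x')+\tau_i\nabla_if(x').
\]
Restrict $x$ and $x'$ to a ball. The left side is $(1-L)$-strongly monotone in $x_i$ and Lipschitz in $x_{-i}$. The right side is a Lipschitz function of $\Lambda(x')$. Hence $x$ is a Lipschitz function of $\Lambda(x')$. In case (b), solving the same equation for $\nabla h_i(x_i)$ shows that $\Lambda(x)$ is one as well. A countable union over balls completes the proof.
\end{proof}

\subsection{Convergence Analysis for Lipschitz Kernels}
We prove Theorem~\ref{thm:main}(a).

\subsubsection{First-order Convergence}
Under Assumption~\ref{as:f}, the orbit is bounded by \eqref{eq:dec}. Both $\nabla h$ and $\nabla f$ are locally Lipschitz, so \eqref{eq:opt} gives $\|\nabla f(x^{k+1})\|\le C\|\Delta^k\|$. By Theorem~\ref{thm:KL}, every orbit converges to a critical point.

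\subsubsection{Second-order Convergence}
Fix a strict saddle as above. Since $P$ is Lipschitz on $U$, Lemma~\ref{lem:local} gives $\|s^k\|+\|\delta^{k+1}\|\le C\|\delta^k\|$. If $Q(s^k)\le0$, then
\[
K\|\Pi s^k\|^2\le\|A^\dagger\|\|s^k\|^2\le C\|\delta^k\|^2 .
\]
Choose $K$ so large that this forces $2\|\Pi s^k\|\le\frac14\|\delta^k\|$. Then shrink $U$ until the last term of \eqref{eq:key} is at most $\frac14\|\delta^k\|^2$. We obtain
\[
Q(s^k)\le0\quad\Longrightarrow\quad Q(s^{k+1})\le Q(s^k)-\tfrac12\|\delta^k\|^2\le(1+c)\,Q(s^k).
\]
Let $W$ be the set of points whose entire orbit lies in $U$. If two points of $W$ had $Q(s^0)<0$, then $Q(s^k)\to-\infty$, although $s^k$ is bounded. So $W$ satisfies the hypothesis of Lemma~\ref{lem:null}.

As in \cite{PP,Lee}, countably many of the balls $U$ cover all strict saddles. An orbit that converges to a strict saddle eventually stays in one of them, and hence enters the corresponding $W$. Its initial point therefore lies in a countable union of null sets. \qed

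\subsection{Convergence Analysis under the Growth Condition}
We prove Theorem~\ref{thm:main}(b).

\subsubsection{First-order Convergence}\label{sec:fob}
If $f$ is coercive, \eqref{eq:dec} shows that the orbit is bounded and that $\Delta^k\to0$. Uniform continuity of $\nabla h$ and $\nabla f$ on bounded sets, together with \eqref{eq:opt}, gives $\nabla f(x^k)\to0$. The limit points of a bounded sequence with vanishing increments form a connected set. If the critical points are nondegenerate, they are isolated, and so the orbit converges to one of them.

\subsubsection{Second-order Convergence}
The growth condition is used only to bound the speed at which an orbit approaches the saddle.

\begin{lemma}\label{lem:rate}
In case (b), let $0$ be a nondegenerate strict saddle satisfying \eqref{eq:growth}. Then every orbit converging to $0$ satisfies
\begin{equation}\label{eq:tail}
S_k:=\textstyle\sum_{j\ge k}\|x^j\|^2=o(1/k).
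\end{equation}
\end{lemma}

\begin{proof}
We may assume that $x^k\ne0$ for all $k$, and we consider only large $k$. Apply Lemma~\ref{lem:local} with $y^k\equiv0$. Then $\delta^k=x^k$, $u^k=P(x^k)\to0$, $s^k\to0$, and $\|e^k\|\le C(\|x^k\|^2+\|x^{k+1}\|^2)$. Put
\[
F_k=f(x^k),\qquad V_k=\textstyle\sum_{j\ge k}\ip{u^j}{x^j},\qquad d_k=H^*(u^k)=\ip{u^k}{x^k}-H(x^k).
\]
We have $0\le d_k\le\ip{u^k}{x^k}$. By \eqref{eq:dec}, $F_k$ decreases to $0$ and $\sum_{j\ge k}\|\Delta^j\|^2\le CF_k$.

\step{(1) Showing a preliminary rate.}
Here $\Pi=0$, and the last term of \eqref{eq:key} is eventually at most $\frac14(\|x^k\|^2+\|x^{k+1}\|^2)$. Summing \eqref{eq:key} gives
\begin{equation}\label{eq:V}
S_k\le V_k\le2Q(s^k)\le C\|u^k\|^2 .
\end{equation}
For fixed $\lambda>0$, test the supremum defining $H^*(u)$ at $x=\lambda\|u\|^4u$. By \eqref{eq:growth}, $H^*(u)\ge(\lambda-o(1))\|u\|^6$ as $u\to0$. Thus $d_k/\|u^k\|^6\to\infty$, and
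\[
V_{k+1}^{-2}-V_k^{-2}\ge\frac{2(V_k-V_{k+1})}{V_k^3}\ge\frac{c\,d_k}{\|u^k\|^6}\to\infty .
\]
Hence $V_k=o(k^{-1/2})$. Since $\sum_{j\ge k}\|u^j\|^6\le V_k$, H\"older's inequality gives the second of the bounds
\begin{equation}\label{eq:pre}
S_k=o(k^{-1/2}),\qquad \textstyle\sum_{j=k}^{2k}\|s^j\|^2=o(k^{1/2}).
\end{equation}
Also $F_j\le C\|x^j\|^2$, so $kF_{2k}\le CS_k$ and $F_k=O(k^{-3/2})$.

\step{(2) Showing that $F_k=O(k^{-a})$, with $\frac32\le a\le\frac52$, implies $S_k=o(k^{1/4-a/2})$.}
By \eqref{eq:dyn}, $\|x^j\|^2=\ip{A^{-1}x^j}{s^j-s^{j+1}+e^j}$. Sum by parts over $j\ge m$. The terms containing $e^j$ contribute $o(S_m)$, so
\[
S_m\le C\|x^m\|\|s^m\|+C\textstyle\sum_{j\ge m}\|\Delta^j\|\|s^{j+1}\| .
\]
By \eqref{eq:pre} and Cauchy--Schwarz, some $m\in[k,2k)$ has $\|x^m\|\|s^m\|=o(1/k)$. The part of the last sum with $t\le j<2t$ is $o(t^{1/4})F_t^{1/2}$. Summing over $t=k,2k,4k,\dots$ gives $S_{2k}\le S_m=o(k^{1/4-a/2})$.

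\step{(3) Showing that $a$ can be raised to $\frac52$.}
By \eqref{eq:dyn},
\begin{equation}\label{eq:du}
u^j-u^{j+1}=Ax^j+N\Delta^j-e^j .
\end{equation}
Convexity of $H^*$ gives $d_j-d_{j+1}\ge\ip{x^{j+1}}{u^j-u^{j+1}}$. Moreover $\ip{Ax}x=2f(x)+O(\|x\|^3)$. Substituting \eqref{eq:du} and summing, we get
\[
2\textstyle\sum_{j>m}F_j\le d_m+C(S_mF_m)^{1/2}+C\sum_{j\ge m}\|x^j\|^3 .
\]
Telescoping $\|x^j\|^2$ gives $\sup_{j\ge m}\|x^j\|^2\le C(S_mF_m)^{1/2}$, so the last sum is at most $CS_m^{5/4}F_m^{1/4}$. Choose $m\in[k,2k)$ with $d_m\le V_k/k$. If $F_k=O(k^{-a})$ with $\frac32\le a\le\frac52$, step (2) yields
\[
kF_{3k}=O\big(k^{-3/2}+k^{1/8-3a/4}+k^{5/16-7a/8}\big).
\]
The third term is at most the second because $a\ge\frac32$. So $a$ may be replaced by $\min\{\frac52,\frac78+\frac34a\}$. Starting from $\frac32$, this gives $2$, then $\frac{19}8$, then $\frac52$. Step (2) with $a=\frac52$ is \eqref{eq:tail}.
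\end{proof}

\begin{lemma}\label{lem:hardy}
In case (b), let $0$ be a nondegenerate strict saddle. Then the initial points whose orbits satisfy \eqref{eq:tail} form a null set.
\end{lemma}

\begin{proof}
For $\kappa>0$, let $W$ be the set of points whose orbit lies in $U$ and satisfies $S_j\le\kappa/(j+1)$ for all $j\ge0$. Every orbit satisfying \eqref{eq:tail} enters $W$. It therefore suffices to verify the hypothesis of Lemma~\ref{lem:null} for small $\kappa$.

Take two orbits starting in $W$. Then $\sum_k\|\delta^k\|^2<\infty$, $s^k\to0$, and $\sum_{k\ge j}\varepsilon_k^2\le C\kappa/(j+1)$. Apply Young's inequality to the last term of \eqref{eq:key} and sum:
\begin{equation}\label{eq:sum}
\tfrac12\textstyle\sum_{k}\|\delta^k\|^2\le Q(s^0)+C\sum_k\varepsilon_k^2\|s^k\|^2 .
\end{equation}
Let $T_k=\sum_{j\le k}\|\delta^j\|$, with $T_{-1}=0$. By \eqref{eq:dyn}, $\|s^k\|\le\|s^0\|+CT_k$. Hardy's inequality states that $\sum_j(T_j/(j+1))^2\le4\sum_j\|\delta^j\|^2$. Hence
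\[
\sum_k\varepsilon_k^2T_k^2=\sum_j(T_j^2-T_{j-1}^2)\sum_{k\ge j}\varepsilon_k^2\le C\kappa\sum_j\|\delta^j\|\frac{T_j}{j+1}\le C\kappa\sum_j\|\delta^j\|^2 .
\]
The last term of \eqref{eq:sum} is thus at most $C\kappa(\|s^0\|^2+\sum_k\|\delta^k\|^2)$, with $C$ independent of $\kappa$. For small $\kappa$ we conclude that $Q(s^0)\ge-\nu\|s^0\|^2$.
\end{proof}

Nondegenerate saddles are isolated, so there are only countably many. Lemmas~\ref{lem:rate} and \ref{lem:hardy}, together with Section~\ref{sec:fob}, prove Theorem~\ref{thm:main}(b). \qed

\section{Counterexamples for Rougher Kernels}
We now prove Theorem~\ref{thm:sharp}; the normalization of Section~\ref{sec:conv} is no longer in force. Write $x=(\xi,y,z)\in\R^3$, let $\Theta(x)=(\|x\|^2-1)_+^4$, and set
\[
f_1=\tfrac14z^4+\xi y+z\xi^2+\Theta,\qquad f_2=\tfrac12z^2+\xi y+\xi^3+\Theta .
\]
These functions have the properties listed at the start of the theorem. The Hessians of their polynomial parts are $O(1+\|x\|^2)$, while $\nabla^2\Theta\succeq8(\|x\|^2-1)_+^3I$. So there is an $L\ge1$ such that Assumption~\ref{as:h} holds for both functions whenever $h-\Theta$ is $\C^1$ and $\frac12$-strongly convex. Fix this $L$ and any $\eta<1/L$.

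\subsection{From One Orbit to an Open Set}
The Hessian of a kernel can be changed near the points of an orbit without changing the orbit. If $\nabla^2f$ varies enough along the orbit, such a change can make the orbit attracting.

\begin{lemma}\label{lem:open}
Let $f\in\{f_1,f_2\}$ and $m\ge10$. Let $h_0\in\C^1$ be $1$-strongly convex, and let $x^k\to0$ satisfy $\nabla h_0(x^{k+1})=\nabla h_0(x^k)-\eta\nabla f(x^k)$. Suppose that the following hold for all large $k$ and all large powers of two $t$.
\begin{enumerate}
\item[(O1)] The balls $B(x^k,k^{-10})$ are disjoint, $\nabla^2h_0=I$ on them, and $\|x^k\|\ge2k^{-10}$.
\item[(O2)] $\nabla^2f(x^k)=\diag(B_k,c_k)$, where $B_k=\left(\begin{smallmatrix}2\gamma_k&1\\1&0\end{smallmatrix}\right)$, $0\le c_k\le1$, and $\prod_{t\le k<2t}(1-\eta c_k)\le2^{-m-3}$.
\item[(O3)] There are numbers $\beta=\beta_t$ and $\theta=\theta_t>0$, with $\theta_t\to0$, such that $|\gamma_k|\le C\theta$ on $[t,2t)$. Moreover, $\gamma_k\ge\beta+\theta$ on a set $I_t\subset[\frac54t,\frac32t)$ and $\gamma_k\le\beta$ on a set $J_t\subset[\frac32t,\frac74t)$, each containing at least $1+12/(\eta\theta)$ integers.
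\end{enumerate}
Then there is a function $\psi\in\C^1$, smooth away from $0$ and with $\psi(x)=O(\|x\|^2)$, such that $h_0+\psi$ is $\frac12$-strongly convex and B-GD with $h=h_0+\psi+\Theta$ converges to $0$ from a nonempty open set. The gradient of $\psi$ is $\alpha$-H\"older whenever $m(1-\alpha)\ge5\alpha$.
\end{lemma}

The proof is in Appendix~\ref{app:open}. It remains to construct one suitable orbit for each objective.

\subsection{A Kernel with H\"older Gradient}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Choose $m\ge10$ with $m(1-\alpha)\ge5\alpha$, and then $Z>0$ with $3\eta Z^2\ge m+3$. For $k\ge k_0$, with $k_0$ large, put
\[
z_k=Zk^{-1/2},\qquad x^k=(0,0,z_k),\qquad \pi_k=\eta\textstyle\sum_{j\ge k}z_j^3 .
\]
The quotients $(\pi_k-\pi_{k+1})/(z_k-z_{k+1})$ tend to $2\eta Z^2>2$.

Let $\varphi'$ be the continuous function with $\varphi'(0)=0$ and $\varphi'(z_k)=\pi_k$ that has slope $1$ outside $[0,z_{k_0}]$ and on the outer quarters of each $[z_{k+1},z_k]$, and is affine on each middle half. Its slopes lie in $[1,8\eta Z^2]$. Thus $h_0=\frac12(\xi^2+y^2)+\varphi(z)$ is $1$-strongly convex with Lipschitz gradient, and $x^k$ is an orbit for $f_1$ satisfying (O1).

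Along this orbit $\gamma_k=z_k$ and $c_k=3Z^2/k$. The product in (O2) is at most $2^{-3\eta Z^2}$. Condition (O3) holds with $I_t=[\frac54t,\frac{11}8t)$, $J_t=[\frac32t,\frac74t)$, $\beta=z_{3t/2}$ and $\theta=z_{11t/8}-z_{3t/2}$, which is a constant multiple of $t^{-1/2}$. Lemma~\ref{lem:open} gives the kernel.
\end{proof}

\subsection{A Kernel with Growth Exponent $6/5$}
The orbit constructed here has $S_k$ of order exactly $1/k$, which is the borderline of \eqref{eq:tail}. We prescribe the orbit first and then recover a kernel by convex interpolation, in the spirit of \cite{THG}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
\step{(1) Constructing the orbit.}
Let $R=36/\eta$, and let $\omega(r)$ be $2\sin2\pi r$ clipped to $[-1,1]$. For each power of two $t$, let $\ell_t$ be the power of two in $[t^{3/4},2t^{3/4})$. With $Z$ to be chosen, put
\[
\xi_k=\frac Rt\,\omega\Big(\frac{k-t}{\ell_t}\Big)\quad(t\le k<2t),\qquad z_k=Zk^{-5/4},\qquad x^k=(\xi_k,-\xi_k^2,z_k).
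\]
Since $\omega$ is odd and $1$-periodic, $\xi_k$ sums to zero over each period and vanishes at powers of two. Hence, with constants independent of $Z$,
\begin{equation}\label{eq:xi}
|\xi_k|\le Ck^{-1},\qquad|\xi_{k+1}-\xi_k|\le Ck^{-7/4},\qquad\Big|\sum_{i=k}^{k'}\xi_i\Big|\le Ck^{-1/4}\quad(k'\ge k).
\end{equation}
We use only indices $k\ge k_0$, where $k_0\ge Z^2$ is large. Then $\nabla f_2(x^k)=(2\xi_k^2,\xi_k,z_k)$. Prescribe the gradients and values of the kernel by
\[
\pi^k=\eta\sum_{i\ge k}\nabla f_2(x^i)=O(k^{-1/4}),\qquad \hat h_k=\frac12\sum_{i\ge k}\ip{\pi^i+\pi^{i+1}}{x^i-x^{i+1}} .
\]
We also allow the index $\infty$, with $x^\infty=\pi^\infty=0$ and $\hat h_\infty=0$.

\step{(2) Showing the interpolation inequalities.}
Let $D(j,k)=\hat h_j-\hat h_k-\ip{\pi^k}{x^j-x^k}$. For distinct $j,k$, let $a=\min\{j,k\}$, $l=\min\{|j-k|,a\}$ and $E=l^2a^{-7/2}$. We claim that, if $Z$ is large,
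\begin{equation}\label{eq:interp}
D(j,k)\ge\|x^j-x^k\|^2+E .
\end{equation}
Put $\bar z_i=\frac12(z_i+z_{i+1})$. Direct expansion gives
\begin{align*}
\eta^{-1}\big(D(j,i+1)-D(j,i)\big)&=\ip{\nabla f_2(x^i)}{x^j-\tfrac12(x^i+x^{i+1})}\\
&=z_i(z_j-\bar z_i)-\xi_i(\xi_j-\xi_i)^2+\tfrac12\xi_i(\xi_{i+1}-\xi_i)^2 .
\end{align*}
Thus $D(j,k)/\eta$ is the sum of these expressions over $a\le i<\max\{j,k\}$, taken with the sign of $k-j$.

With this sign, every $z$-term is positive. For $a\le i<2a$ we have $z_i\ge cZa^{-5/4}$ and $z_i-z_{i+1}\ge cZa^{-9/4}$. The $z$-terms with $a\le i<a+l$ therefore contribute at least $cZ^2E$.

The $\xi$-terms contribute at most $CE$ in absolute value. Indeed, if $|j-k|\le a$, there are $l$ indices, and by \eqref{eq:xi} each contributes $O(a^{-1}\cdot la^{-7/4}\cdot a^{-1})$. If $|j-k|>a$, then $E=a^{-3/2}$, while \eqref{eq:xi} gives
\[
\textstyle\sum_i\xi_i(\xi_j-\xi_i)^2=\xi_j^2\sum_i\xi_i-2\xi_j\sum_i\xi_i^2+\sum_i\xi_i^3=O(a^{-2}),
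\]
and the remaining sum is also $O(a^{-2})$.

Finally, $\|x^j-x^k\|^2\le C(1+Z^2/a)E\le2CE$. None of these constants depends on $Z$, so \eqref{eq:interp} holds for large $Z$. Fix such a $Z$.

\step{(3) Constructing the kernel $h_0$.}
The functions
\[
\lambda_k(x)=\hat h_k+\ip{\pi^k}{x-x^k}+\tfrac12\|x-x^k\|^2-\tfrac12\|x\|^2
\]
are affine, with slopes $O(k^{-1/4})$. For finite $j\ne k$, \eqref{eq:interp} gives
\[
\lambda_j(x^j)-\lambda_k(x^j)\ge\min\{j,k\}^{-7/2},\qquad \lambda_j(x^j)\ge\tfrac12\|x^j\|^2+j^{-3/2},\qquad\lambda_k(0)\le-k^{-3/2}.
\]
Let $\epsilon_k=k^{-4}$. After enlarging $k_0$, we have on $B(x^j,j^{-10})$
\begin{equation}\label{eq:margin}
\lambda_j-\epsilon_j\ge\max\{\tfrac12\|x\|^2,\ \lambda_k+\epsilon_k\}\qquad(k\ne j).
\end{equation}
By Young's inequality with exponents $6$ and $6/5$, we also have on all of $\R^3$
\begin{equation}\label{eq:young}
\lambda_k(x)+\epsilon_k\le Ck^{-1/4}\|x\|-\tfrac12k^{-3/2}\le C'\|x\|^{6/5}.
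\end{equation}

We now take a smoothed maximum of the $\lambda_k$. Let $\vartheta_k$ be a smooth convex function with $\vartheta_k(r)=0$ for $r\le-\epsilon_k$ and $\vartheta_k(r)=r$ for $r\ge\epsilon_k$. Define
\[
\varphi_{k_0-1}=\tfrac12\|x\|^2,\qquad\varphi_k=\varphi_{k-1}+\vartheta_k(\lambda_k-\varphi_{k-1}).
\]
The map $(r,r')\mapsto r+\vartheta_k(r'-r)$ is convex and nondecreasing in each argument. So each $\varphi_k$ is smooth and convex, and $\varphi_{k-1}\le\varphi_k\le\max\{\varphi_{k-1},\lambda_k+\epsilon_k\}$.

By \eqref{eq:young}, the sequence $\varphi_k$ is eventually constant on each compact set that omits $0$. Its limit $\varphi$ is convex, is smooth away from $0$, and satisfies $0\le\varphi\le C\|x\|^{6/5}$ near $0$. In particular $\varphi$ is differentiable at $0$, and hence is $\C^1$ by convexity. By \eqref{eq:margin}, $\varphi=\lambda_j$ on $B(x^j,j^{-10})$.

Therefore $h_0=\frac12\|x\|^2+\varphi$ is $1$-strongly convex, $D_{h_0}(x,0)=O(\|x\|^{6/5})$, and $\nabla h_0(x^k)=\pi^k$. The sequence $x^k$ is an orbit for $f_2$ and satisfies (O1).

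\step{(4) Showing (O2) and (O3).}
Here $\gamma_k=3\xi_k$ and $c_k=1$, so (O2) holds with $m=10$. Let $I_t$ consist of the times in $[\frac54t,\frac32t)$ with $\xi_k=R/t$, and $J_t$ of the times in $[\frac32t,\frac74t)$ with $\xi_k=-R/t$. For large $t$, each set has at least $t/16$ elements. Take $\beta=-3R/t$ and $\theta=6R/t$. Then $12/(\eta\theta)=t/18$, so (O3) holds. Lemma~\ref{lem:open} completes the proof.
\end{proof}

\appendix
\section{Proof of Corollary~\ref{cor:lp}}\label{app:lp}
The gradient of $h$ is locally $(p-1)$-H\"older, so $H(x)=O(\|x\|^p)$ at every saddle. For $p>6/5$, Theorem~\ref{thm:main}(b) applies.

Let $p\le6/5$ and $q=p/(p-1)$. By Section~\ref{sec:fob} and Lemma~\ref{lem:hardy}, it suffices to prove \eqref{eq:tail} for an orbit converging to a strict saddle. We use the notation of Lemma~\ref{lem:rate}. Relations \eqref{eq:V} and \eqref{eq:du}, and the bound $kF_{2k}\le CS_k$, were derived without \eqref{eq:growth}. In particular $F_k=o(1/k)$.

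Since $H^*(u)\ge c\|u\|^q$ near $0$, we have $\sum_{j\ge k}\|u^j\|^q\le CV_k$ and $V_k-V_{k+1}\ge cV_k^{q/2}$. Hence $V_k=O(k^{-2/(q-2)})$.

Let $J$ be the support of the saddle before translation. Each coordinate of $P(x)$ with index $l\notin J$ equals a positive multiple of $\operatorname{sign}(x_l)|x_l|^{p-1}$ plus $O(\|x\|)$. So $|x_l|\le C\|P(x)\|^{q-1}$. The coordinates of $P$ in $J$ are Lipschitz near $0$, so \eqref{eq:du} gives $(Ax^j)_J=O(\|\Delta^j\|+\|x^j\|^2)$. Because $A_{JJ}$ is invertible or $J$ is empty, it follows that $\|x^j\|\le C(\|u^j\|^{q-1}+\|\Delta^j\|)$ for large $j$. With $\bar u_k=\sup_{j\ge k}\|u^j\|$, we get
\[
S_k\le C\bar u_k^{\,q-2}V_k+CF_k .
\]
By \eqref{eq:du}, $\|u^j-u^{j+1}\|\le C(\|x^j\|+\|x^{j+1}\|)$. Telescoping $\|u^j\|^{q/2+1}$ and applying Cauchy--Schwarz gives $\bar u_k^{\,q/2+1}\le C(V_kS_k)^{1/2}$. Therefore
\[
S_k\le CV_k^{2q/(q+2)}S_k^{(q-2)/(q+2)}+CF_k .
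\]
Young's inequality now yields $S_k\le CV_k^{q/2}+CF_k=o(1/k)$. \qed

\section{Proof of Lemma~\ref{lem:open}}\label{app:open}
We first choose the inverse Hessians $M_k$ of the kernel along the orbit, one window $[t,2t)$ at a time, and then build a kernel that has them. Throughout, $t$ is a large power of two and $\mu=\eta/6$.

\step{(1) Showing that the $(\xi,y)$-plane can be contracted.}
We choose matrices $\widetilde M_k=(\mu_k/\eta)v_kv_k^\top$ with $\mu_k\in[0,\mu]$ and $\|v_k\|^2\le3$, so that $0\preceq\widetilde M_k\preceq\frac12I$. We study products of the factors $I-\eta B_k\widetilde M_k$. Let $e=(1,1)$ and $e'=(1,-1)$.

On the first and last quarters of the window, take $\mu_k=\mu$ and $v_k=(1,1-2\gamma_k)$, so that $B_kv_k=e$. The factor then acts by
\[
e\mapsto\big(1-\mu(2-2\gamma_k)\big)e,\qquad e'\mapsto e'-2\mu\gamma_ke .
\]
A product of $r$ such factors multiplies $e$ by a number in $[0,(1-\mu)^r]$. It maps $e'$ to $e'+\zeta e$ with $|\zeta|\le2\max|\gamma_k|$. After the first quarter, the ratio $\rho$ of the first to the second coordinate of the image of $e'$ thus lies in $[-2,-\frac12]$.

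In the middle half we steer $\rho$ to $1$. Take $v_k=(1,-\gamma_k)$, so that $B_kv_k=(\gamma_k,1)$. With $d=\rho-\gamma_k$, the factor multiplies the second coordinate by $1-\mu_kd$ and changes $\rho$ to
\[
\rho^+=\rho+\frac{\mu_kd^2}{1-\mu_kd}.
\]
While $\rho\in[-2,1]$, the denominator lies in $[\frac12,\frac32]$. The increment is continuous in $\mu_k$, vanishes at $\mu_k=0$, and increases with $|d|$ on each side of $d=0$. We proceed in two stages.
\begin{itemize}
\item At times in $I_t$, take $\mu_k=\mu$ until $\rho$ reaches $\beta+\theta/2$, reducing the last $\mu_k$ so as to hit this value. Since $\gamma_k\ge\beta+\theta$, each full step increases $1/(\beta+\theta-\rho)$ by at least $\mu$. At most $\lceil2/(\mu\theta)\rceil$ steps are needed.
\item At times in $J_t$, do the same until $\rho=1$. Since $\gamma_k\le\beta$, each full step decreases the positive number $1/(\rho-\beta)\le2/\theta$ by at least $\mu$. Again at most $\lceil2/(\mu\theta)\rceil$ steps are needed.
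\end{itemize}
Condition (O3) provides enough times for both stages. At all other times in the middle half, take $\mu_k=0$.

In the norm $|w_1|/\theta+|w_2|$ on $\R^2$, each of the $O(1/\theta)$ active steering factors has operator norm at most $1+C\theta$. Also $1/\theta\le t$ by (O3). Hence every product of consecutive factors in the window has Euclidean norm at most $Ct$.

The first quarter contracts $e$. The middle half sends the image of $e'$ to a multiple of $e$, which the last quarter contracts. So the product over the whole window has norm at most $Ct(1-\mu)^{t/4}$.

\step{(2) Choosing positive definite matrices.}
Put
\[
M_k=\diag(\widetilde M_k+t^{-5}I,\,1),\qquad G_k=I-\eta\nabla^2f(x^k)M_k .
\]
Then $t^{-5}I\preceq M_k\preceq I$. Each planar factor has changed by $O(t^{-5})$. Expanding in these perturbations shows that any product of consecutive planar factors changes by at most $Ct[(1+Ct^{-4})^t-1]=O(t^{-2})$. Together with (O2), this gives, for large $t$,
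\begin{equation}\label{eq:prod}
\|G_k\cdots G_j\|\le Ct\quad(t\le j\le k<2t),\qquad\|G_{2t-1}\cdots G_t\|\le2^{-m-3}.
\end{equation}

\step{(3) Constructing $\psi$.}
Let $\varsigma$ be smooth, with $\varsigma(r)=r$ on $[-1,1]$, $|\varsigma|\le2$ and $0\le\varsigma'\le1$. Let $\chi:\R^3\to[0,1]$ be smooth, supported in the open unit ball, and equal to $1$ on the ball of radius $\frac12$. Let $r_k=k^{-m}$, and let $\epsilon\in(0,\frac12)$ be a small constant. In an orthonormal eigenbasis of $M_k^{-1}-I$, with eigenvalues $\kappa_i\in[0,k^5]$, define $\psi_k$ by
\[
\psi_k(0)=0,\qquad\partial_i\psi_k(w)=\epsilon r_k\,\varsigma\big(\kappa_iw_i/(\epsilon r_k)\big).
\]
Then $\psi_k$ is convex, $\|\nabla\psi_k\|\le4\epsilon r_k$, and $\|\nabla^2\psi_k\|\le k^5$. Summing over large $k$, set
\[
\psi(x)=\textstyle\sum_k\chi\big((x-x^k)/r_k\big)\,\psi_k(x-x^k).
\]

By (O1), the terms have disjoint supports, which accumulate only at $0$. The $k$th term is $O(r_k^2)$, its gradient is $O(r_k)$, and its Hessian lies between $-C\epsilon I$ and $Ck^5I$. Hence $\psi\in\C^1$, $\psi$ is smooth away from $0$, and $\psi(x)=O(\|x\|^2)$. For small $\epsilon$, adding any finite partial sum to $h_0$ gives a $\frac12$-strongly convex function, and so does adding $\psi$. The gradient of the $k$th term has $\alpha$-H\"older seminorm $O(r_k^{1-\alpha}k^{5\alpha})$. Since the supports are disjoint, this proves the H\"older claim.

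Let $\pi^k=\nabla h_0(x^k)$ and $\|u\|\le\epsilon r_k$. The vector $w=M_ku$ satisfies $\|w\|<r_k/2$ and $\|(M_k^{-1}-I)w\|=\|(I-M_k)u\|\le\epsilon r_k$. Therefore
\begin{equation}\label{eq:inv}
\nabla h(x^k+M_ku)=\pi^k+u\qquad\text{whenever }\|u\|\le\epsilon r_k .
\end{equation}

\step{(4) Showing that the orbit attracts an open set.}
Let $\tilde x^k$ be another B-GD orbit for $h$, and put $u^k=\nabla h(\tilde x^k)-\pi^k$. If $\|u^k\|\le\epsilon r_k$, then \eqref{eq:inv} and the injectivity of $\nabla h$ give $\tilde x^k=x^k+M_ku^k$. In that case
\[
u^{k+1}=G_ku^k+O(\|u^k\|^2),
\]
with a constant that depends only on $f$.

Suppose that $\|u^t\|<t^{-m-2}$. By \eqref{eq:prod} and induction on $k\in[t,2t)$,
\[
\|u^k\|\le Ct^{-m-1}+Ct^{2-2m}\le\epsilon r_k .
\]
At the end of the window,
\[
\|u^{2t}\|\le2^{-m-3}t^{-m-2}+Ct^{2-2m}<(2t)^{-m-2}.
\]
The hypothesis therefore passes to every later window, and $\|\tilde x^k-x^k\|\le r_k\to0$. The iteration map does not depend on $k$. Hence, for any one large $t$, every initial point in the nonempty open set $\{x:\|\nabla h(x)-\pi^t\|<t^{-m-2}\}$ has an orbit converging to $0$. \qed

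\end{document}
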